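# Contextual Information Makes Balanced A/B Testing Inadmissible

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget identification of the better of two Bernoulli arms when one of $m$ contexts is observed before each draw and the arms are compared by their marginal means. Without contexts, no adaptive strategy can improve the error exponent of uniform sampling on one problem without lowering it on another. We show that this fails for every $m\ge2$, even against the stronger benchmark that balances the arms within each context. We construct a two-batch strategy whose exponent is never below the benchmark and is strictly above it on an explicit open set. This set contains at least a fraction $1-1/(2m-1)!!$ of all problems. For a binary context it has a closed form, and no strategy can gain outside it without losing elsewhere. For larger $m$, the same holds among strategies with a continuous limiting allocation.

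## 1 Introduction

This paper asks whether a balanced two-armed experiment is admissible for best-arm identification (BAI) when a covariate is observed. Qin (2022) asked whether some adaptive strategy other than uniform sampling is no worse than uniform sampling on every problem. For two Bernoulli arms, Wang, Ariu and Proutiere (2024) proved that such a strategy can never be strictly better. Their theorem supports the standard A/B test, but it does not cover experiments that record covariates. We settle that case, and the answer is reversed.

The model is as follows. In round $t=1,\dots,T$, the experimenter sees a context $X_t\in\mathcal X=\{1,\dots,m\}$, drawn i.i.d. from $\zeta$. The experimenter then selects $A_t\in\{1,2\}$ and receives a Bernoulli reward $R_t$ with mean $\mu_{A_t,X_t}$. A problem $\nu$ consists of the parameters $\mu_{a,x}\in(0,1)$ and $\zeta_x>0$, all unknown. Put
$$\Delta(\nu)=\sum_x\zeta_x(\mu_{1,x}-\mu_{2,x}).$$
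Let $\Theta$ be the set of problems with $\Delta\neq0$, and $\Theta_0$ the set of *ties*, where $\Delta=0$. On $\Theta$, the sign of $\Delta$ determines the best arm $a^*(\nu)$.

A strategy gives, for each $T$, a sampling rule and a recommendation $\hat a_T$, both possibly randomized. Let $\mathcal G_t$ be generated by the random seed and the first $t$ rounds. The *error exponent* of the strategy is
$$\mathcal E(\nu)=\liminf_{T\to\infty}-\frac1T\log\mathbb P_\nu\big(\hat a_T\ne a^*(\nu)\big).$$

Write $N_x(t)$ and $N_{a,x}(t)$ for the context and arm–context counts. The *imbalance* $D_t\in\mathbb Z^m$ has entries $N_{1,x}(t)-N_{2,x}(t)$. Round $t$ is a *vote* for arm 1, written $W_t=1$, if arm 1 succeeds or arm 2 fails. Otherwise $W_t=0$. Let $S_t=\sum_{i\le t}(W_i-\frac12)$.

Our benchmark is *stratified uniform sampling* (SU). It alternates the arms within each context and recommends arm 1 if and only if $S_T>0$. We denote its exponent by $\Gamma(\nu)$.

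**Definition 1.1.** A strategy is *safe* if $\mathcal E\ge\Gamma$ on $\Theta$. SU is *admissible* if every safe strategy has $\mathcal E=\Gamma$ on $\Theta$. A strategy is *regular* if there is a continuous function $\bar d$ on $\Theta\cup\Theta_0$ such that $\mathbb E_\nu[D_T]/T\to\bar d(\nu)$ for all $\nu\in\Theta$.

Our starting point is an observation of Kato and Ariu (2021) on fixed-confidence BAI. Since only marginal means are compared, the allocations in different contexts are coupled, and draws in one context can be traded against draws in another. With a fixed budget, we show that an imbalance in a single context harms some problem, while imbalances in two contexts can cancel this harm and leave a gain.

**Main results.** First, we prove that SU is admissible if and only if $m=1$. For $m\ge2$, one safe two-batch strategy is strictly better than SU throughout an open set $\Theta^\star$. This set occupies at least $2/3$, $14/15$ and $104/105$ of the cube of mean rewards for $m=2,3,4$.

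Second, we prove matching impossibility results. For $m=2$, no safe strategy gains outside $\Theta^\star$. For every $m$, no safe regular strategy does. For non-regular strategies with $m\ge3$, we obtain an outer bound on the set of possible gains, which we do not claim is sharp.

**Organization.** Section 2 computes $\Gamma$, and Section 3 states the lower bounds on the error probability. Section 4 describes $\Theta^\star$. Section 5 gives the algorithm and its analysis, and Section 6 gives examples. Proofs are in the appendices.

**Related work.** Glynn and Juneja (2004) computed the exponents of static allocations. With two Gaussian arms of known variance, a static allocation is optimal on every problem (Kaufmann et al., 2016). In most other models, no single strategy matches the best static allocation everywhere (Degenne, 2023; Goldberger, 2026).

The closest results are the admissibility theorem of Wang et al. (2024), which we recover as the case $m=1$, and the theorem of Imbens, Qin and Wager (2025). The latter shows that batched elimination dominates uniform sampling with three or more Gaussian arms. That gain comes from discarding an arm, which is not possible with two arms. Our notion of regularity is modeled on the stability condition of Wang et al.

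Kato and Ariu (2021) and Russac et al. (2021) study marginal means under fixed confidence. Hahn, Hirano and Karlan (2011) use two batches to minimize an asymptotic variance. Kato et al. (2022) treat fixed-budget contextual BAI in the limit of vanishing gaps. These criteria do not compare error exponents on every fixed problem. Indeed, Section 6 shows that the variance-minimizing allocation is not safe.

## 2 Error Exponent of Stratified Uniform Sampling

From now on we write $\nu=(q,\zeta)$, where $q_{1,x}=\mu_{1,x}$ and $q_{2,x}=1-\mu_{2,x}$ are the probabilities of a vote for arm 1. For $y\in(0,1)$ and $\theta\in\mathbb R$, set
$$M(y,\theta)=ye^{\theta/2}+(1-y)e^{-\theta/2},\qquad y^\theta=\frac{ye^{\theta/2}}{M(y,\theta)},$$
so that $\operatorname{logit}y^\theta=\operatorname{logit}y+\theta$. Define
$$\Lambda_\nu(\theta)=\log\sum_x\zeta_x\sqrt{M(q_{1,x},\theta)M(q_{2,x},\theta)}.$$
The *tilted problem* $\nu^\theta$ has vote probabilities $q_{a,x}^\theta$ and context probabilities proportional to the terms of this sum. Finally, for $p\in(0,1)^{2\times m}$, let
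$$g_x(p)=\frac{p_{1,x}-p_{2,x}}2,\qquad h_x(p,\theta)=\frac12\log\frac{M(p_{1,x},\theta)}{M(p_{2,x},\theta)}.$$

**Lemma 2.1.** Each $\nu\in\Theta$ equals $\lambda^\theta$ for a unique tie $\lambda=(p,\xi)$ and a unique $\theta\ne0$. The sign of $\theta$ is that of $\Delta(\nu)$. Under any strategy,
$$\log\frac{d\mathbb P_\nu}{d\mathbb P_\lambda}\Big|_{\mathcal G_T}=\theta S_T-T\Lambda_\lambda(\theta)-\langle D_T,h(p,\theta)\rangle. \tag{1}$$

We call $\lambda$ *the tie of $\nu$*.

**Theorem 2.2.** For $\nu=\lambda^\theta\in\Theta$,
$$\Gamma(\nu)=\Lambda_\lambda(\theta)=-\min_\eta\Lambda_\nu(\eta)>0.$$
No recommendation rule that is consistent on $\Theta$ attains a larger exponent with the sampling rule of SU.

Both statements are proved in Appendix B.

**Efficiency gain from stratification.** The function $M$ is affine in $y$. By the Cauchy–Schwarz inequality, merging the contexts can therefore only increase $\Lambda_\nu$. Hence $\Gamma$ is at least the exponent of uniform sampling that ignores the contexts. The gains below are in addition to this one.

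## 3 General Lower Bounds for Safe Strategies

By (1), an imbalance $d$ makes errors under $\lambda^\theta$ less likely when $\langle d,h(p,\theta)\rangle>0$. However, data that resemble $\lambda$ do not reveal $\theta$, so a safe imbalance should help for all $\theta$ at once. With $\omega(\theta)=\min(1,|\theta|)$, define
$$V^\pm(p)=\big\{v\in\mathbb R^m:\ \langle v,g(p)\rangle=0,\ \ \langle v,h(p,\theta)\rangle\ge\omega(\theta)^2\text{ whenever }\pm\theta>0\big\},$$
and $V(p)=V^+(p)\cap V^-(p)$. Writing $(p,\xi)$ for the tie of $\nu$, let
$$\Theta^\star=\{\nu\in\Theta:V(p)\ne\emptyset\},\qquad \Theta^\dagger=\{\nu\in\Theta:V^+(p)\ne\emptyset\text{ and }V^-(p)\ne\emptyset\}.$$
Thus $\Theta^\star\subseteq\Theta^\dagger$.

**Theorem 3.1.** Consider a safe strategy.

(i) $\mathcal E(\nu)=\Gamma(\nu)$ for all $\nu\in\Theta\setminus\Theta^\dagger$.

(ii) If the strategy is regular, then $\mathcal E(\nu)=\Gamma(\nu)$ for all $\nu\in\Theta\setminus\Theta^\star$. Moreover, $\langle\bar d(\lambda),g(p)\rangle=0$ at every tie $\lambda=(p,\xi)$.

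The proof uses two lemmas. The first says that safety forces the recommendation to follow any clear majority of the votes.

**Lemma 3.2.** Fix a safe strategy, $\nu\in\Theta\cup\Theta_0$ and $\delta>0$. If $E_T$ is either $\{\hat a_T=2,\ S_T\ge\delta T\}$ or $\{\hat a_T=1,\ S_T\le-\delta T\}$, then $T^{-1}\log\mathbb P_\nu(E_T)\to-\infty$.

For the second lemma, let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence. For problems $\lambda=(p,\xi)$ and $\nu=(q,\zeta)$, put
$$K_\lambda(\tau,d;\nu)=\tau\,\mathrm{KL}(\xi,\zeta)+\sum_x\Big[\frac{\tau\xi_x+d_x}2\mathrm{kl}(p_{1,x},q_{1,x})+\frac{\tau\xi_x-d_x}2\mathrm{kl}(p_{2,x},q_{2,x})\Big].$$
This is the exponential cost, under $\nu$, of $\tau T$ rounds that resemble $\lambda$ and have imbalance $dT$.

**Lemma 3.3.** Let $\lambda=(p,\xi)$ be a tie and $d\ne0$. If $K_\lambda(1,d;\nu)\ge\Gamma(\nu)$ for all $\nu\in\Theta$, then a positive multiple of $d$ belongs to $V(p)$.

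**Proof sketch of Theorem 3.1.** For a regular strategy, a change of measure shows that $\bar d(\lambda)$ is zero or satisfies the hypothesis of Lemma 3.3.

A general strategy may allocate differently on the two sides of a tie. We extract a limiting path of imbalances that ends with $\hat a_T=2$ and is not exponentially unlikely under $\lambda$. If the vote ends level on this path, a few final rounds can force either recommendation, and Lemma 3.3 applies. Otherwise, we stop the path when the strategy can only just recover the deficit in votes. Safety at that moment produces an element of $V^+(p)$. Appendix C gives the full argument.

## 4 Improving Allocations

### 4.1 Characteristics of the Improving Directions

The set $V(p)$ is closed and convex. When it is nonempty, let $v(p)$ be its element of least Euclidean norm, and put $w(p)=v(p)/(1+\|v(p)\|_1^2)$. Otherwise put $w(p)=0$.

**Lemma 4.1.** The set $\{p:V(p)\neq\emptyset\}$ is open, $v$ is continuous on it, and $w$ is continuous on $(0,1)^{2\times m}$. In particular, $\Theta^\star$ is open.

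### 4.2 Simplification of the Criterion

Let $I_x$ be the closed interval with endpoints $\mu_{1,x}$ and $1-\mu_{2,x}$. Let $L(a,b)=(a-b)/(\log a-\log b)$ be the logarithmic mean.

**Proposition 4.2.** Let $\nu\in\Theta$ have tie $(p,\xi)$.

(a) If two of the intervals $I_x$ have positive length and neither contains the other, then $\nu\in\Theta^\star$. Consequently, for each $\zeta$, the set of $\mu\in(0,1)^{2\times m}$ with $\nu\in\Theta^\star$ has volume at least $1-1/(2m-1)!!$.

(b) If the odds ratio between the arms is the same in all contexts, then $\nu\notin\Theta^\dagger$.

(c) If $m=2$, then $\Theta^\star=\Theta^\dagger$. In this case, $\nu\in\Theta^\star$ if and only if $g_1(p)g_2(p)\ne0$ and
$$\big[L(p_{1,1},p_{2,1})-L(p_{1,2},p_{2,2})\big]\big[L(1-p_{1,1},1-p_{2,1})-L(1-p_{1,2},1-p_{2,2})\big]<0.$$

Appendix D proves both results.

## 5 Contextual Two-Batch Algorithm

### 5.1 Sampling and Decision Rules

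To *follow* a target $b\in\mathbb R^m$ in round $t$ means to draw arm 1 if $D_{t-1,X_t}\le b_{X_t}$, and arm 2 otherwise.

> **Algorithm 1: Contextual two-batch (CTB) strategy**
>
> 1. Follow the target $0$ for $n=\lfloor T/2\rfloor$ rounds.
> 2. Let $\hat p_{a,x}$ be the average of $W_t$ over those rounds with $(A_t,X_t)=(a,x)$. Set $\kappa=T^{-1}\min_{a,x}N_{a,x}(n)\hat p_{a,x}(1-\hat p_{a,x})$, with $\kappa=0$ if some count is zero.
> 3. If $\kappa>0$ and $V(\hat p)\ne\emptyset$, set
> $$\epsilon=\frac{\kappa}{4(1+\|v(\hat p)\|_1^2)},\qquad \hat d=\epsilon\,v(\hat p).$$
> Otherwise set $\epsilon=0$ and $\hat d=0$.
> 4. Divide the remaining rounds into cycles, each ending as soon as all contexts have appeared in it. During cycle $j$, follow the target $j\hat d$.
> 5. Recommend arm 1 if and only if $S_T>0$.

The cycles keep the imbalances of different contexts in proportion, however atypical the arrivals are. Let $J$ be the number of completed cycles.

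**Lemma 5.1.** On every sample path, $\|D_T-J\hat d\|_\infty\le2$.

### 5.2 Error Exponent Analysis

A misleading first batch is exponentially rare, but so is the error event, so it cannot be ignored. Define
$$Q(p)=\frac1T\sum_{a,x}N_{a,x}(n)\,\mathrm{kl}(\hat p_{a,x},p_{a,x}).$$
The next lemma shows that the harm from a misleading batch is at most half of its large-deviation cost, uniformly over all problems.

**Lemma 5.2.** On every sample path, for all $p\in(0,1)^{2\times m}$ and $\theta\in\mathbb R$,
$$\langle\hat d,h(p,\theta)\rangle\ge\tfrac12\epsilon\,\omega(\theta)^2-\tfrac12Q(p).$$

**Theorem 5.3.** CTB is safe and regular, and $\mathcal E(\nu)>\Gamma(\nu)$ for every $\nu\in\Theta^\star$.

These three results are proved in Appendix E. Together with Theorem 3.1 and Proposition 4.2, they give the following conclusion.

**Corollary 5.4.** SU is admissible if and only if $m=1$. For $m=2$, some safe strategy is strictly better than SU at $\nu$ if and only if $\nu\in\Theta^\star$. For every $m$, this equivalence holds among regular strategies. CTB is strictly better at all these problems simultaneously.

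## 6 Examples

**Cancellation between contexts.** Take the tie with equally likely contexts, $\mu_{1,\cdot}=(0.6,0.4)$ and $\mu_{2,\cdot}=(0.8,0.2)$. Here $g=(0.2,-0.2)$. Each $h_x$ changes sign at $\theta=0$, so an imbalance in only one context is harmful for one sign of $\theta$. With $s=e^\theta-1$, however,
$$h_1+h_2=\frac12\log\frac{1+s+0.24s^2}{1+s+0.16s^2}>0\qquad(\theta\neq0).$$
Equal excesses of arm 1 in the two contexts therefore help against every tilt.

**An instance from the literature.** The two best arms in the Bernoulli simulation of Kato and Ariu (2021) have conditional means $(0.5,0.1)$ and $(0.01,0.41)$. Their intervals are $[0.5,0.99]$ and $[0.1,0.59]$. By Proposition 4.2(a), CTB is strictly better than SU on this pair.

**The Neyman allocation is not safe.** Take the tie with equally likely contexts, $\mu_{1,\cdot}=(0.5,0.4)$ and $\mu_{2,\cdot}=(0.3,0.6)$, so that $g=(-0.1,0)$. Sampling in proportion to the conditional standard deviations gives $\bar d_1>0$, and hence $\langle\bar d,g\rangle\ne0$. By Theorem 3.1(ii), a strategy whose allocation converges to this one on every problem is strictly worse than SU somewhere.

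## 7 Conclusion

One binary covariate is enough to make the balanced A/B test inadmissible, and in that case we identified exactly the problems on which a safe gain is possible. For any number of contexts, such a gain requires the odds ratio to vary with the context.

Our step size is conservative, and we have not determined how large a safe gain can be. We also leave open whether non-regular strategies can gain on $\Theta^\dagger\setminus\Theta^\star$ when $m\ge3$.

## Appendix A. Notation and Elementary Facts

We abbreviate $\omega=\omega(\theta)$ and $s=e^\theta-1$. Primes on $h$ and $\Lambda$ denote derivatives in $\theta$.

**(F1)** Direct differentiation gives $h(p,0)=0$, $h'(p,0)=g(p)$ and $h''_x(p,0)=g_x(p)(1-p_{1,x}-p_{2,x})$.

**(F2)** The derivative of $\log M(y,\theta)$ with respect to $\operatorname{logit}y$ is $y^\theta-y$, whose modulus is at most $\omega$. Hence $h(p,\cdot)$ is bounded, and
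$$\|h(p,\theta)-h(\tilde p,\theta)\|_\infty\le\omega\,\|\operatorname{logit}p-\operatorname{logit}\tilde p\|_\infty.$$

**(F3)** The derivative $\partial_y\log M(y,\theta)=s/(1+ys)$ has the sign of $\theta$, and its modulus is at least $1-e^{-|\theta|}\ge\omega/2$. If $g_x\ne0$, then $h_x/g_x$ is the average of this derivative between $p_{1,x}$ and $p_{2,x}$. If $g_x=0$, then $h_x\equiv0$.

**(F4)** We have $\mathrm{kl}(y,z^\theta)=\mathrm{kl}(y,z)-\theta(y-\frac12)+\log M(z,\theta)$. If $\lambda=(p,\xi)$ and $\zeta$ is the context law of $\lambda^\theta$, then
$$\mathrm{KL}(\xi,\zeta)=\Lambda_\lambda(\theta)-\tfrac12\sum_{a,x}\xi_x\log M(p_{a,x},\theta).$$
For ties $\lambda=(p,\xi)$ and $\tilde\lambda=(\tilde p,\xi)$, substituting these formulas and using $\sum_x\xi_x(p_{1,x}+p_{2,x}-1)=0$ gives
$$K_\lambda(\tau,d;\tilde\lambda^\theta)=K_\lambda(\tau,d;\tilde\lambda)+\tau\Lambda_{\tilde\lambda}(\theta)+\langle d,\,h(\tilde p,\theta)-\theta g(p)\rangle. \tag{2}$$

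## Appendix B. Proofs of Results in Section 2

### B.1 Proof of Lemma 2.1

The identity $M(y,\theta+\eta)=M(y,\theta)M(y^\theta,\eta)$ gives
$$(\nu^\theta)^\eta=\nu^{\theta+\eta},\qquad \Lambda_\nu(\theta+\eta)=\Lambda_\nu(\theta)+\Lambda_{\nu^\theta}(\eta).$$
Since $\Lambda'_\nu(0)=\Delta(\nu)/2$, it follows that $\Lambda_\nu'(\eta)=\Delta(\nu^\eta)/2$.

The function $\Lambda_\nu$ is strictly convex and tends to infinity at $\pm\infty$. So $\nu^\eta$ is a tie exactly at its minimizer $\eta=-\theta$, and $\theta$ has the sign of $\Delta(\nu)$. For $\lambda=\nu^{-\theta}$ we also obtain $\Lambda_\lambda(\theta)=-\min\Lambda_\nu>0$.

A round with context $x$, arm $a$ and vote $W$ has likelihood ratio
$$e^{-\Lambda_\lambda(\theta)}\sqrt{M(p_{1,x},\theta)M(p_{2,x},\theta)}\;\frac{e^{\theta(W-1/2)}}{M(p_{a,x},\theta)}.$$
Taking the product over rounds proves (1). ∎

### B.2 Proof of Theorem 2.2

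For any strategy that recommends arm 1 exactly when $S_T>0$, an error implies $\theta S_T\le0$. By (1),
$$\mathbb P_\nu(\hat a_T\ne a^*(\nu))\le e^{-T\Lambda_\lambda(\theta)}\,\mathbb E_\lambda\big[e^{-\langle D_T,h(p,\theta)\rangle}\big]. \tag{3}$$
Under SU, $\|D_T\|_\infty\le1$, so $\Gamma(\nu)\ge\Lambda_\lambda(\theta)$.

For the converse, we show that every consistent regular strategy satisfies
$$\mathcal E(\nu)\le K_\lambda(1,\bar d(\lambda);\nu)\qquad\text{for all }\lambda\in\Theta_0,\ \nu\in\Theta. \tag{4}$$
This is the usual change of measure (Kaufmann et al., 2016; Garivier et al., 2019). Let $\rho=\lambda^\eta$ with $\eta\Delta(\nu)<0$, and let $E=\{\hat a_T=a^*(\rho)\}$. The chain rule and data processing give
$$T K_\rho\big(1,\mathbb E_\rho[D_T]/T;\nu\big)\ge\mathrm{kl}\big(\mathbb P_\rho(E),\mathbb P_\nu(E)\big)\ge\mathbb P_\rho(E)\log\frac1{\mathbb P_\nu(E)}-\log2.$$
Here $E$ is the error event under $\nu$, and $\mathbb P_\rho(E)\to1$. Letting $T\to\infty$ and then $\eta\to0$ proves (4).

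The sampling rule of SU has $\bar d=0$, and (2) gives $K_\lambda(1,0;\lambda^\theta)=\Lambda_\lambda(\theta)$. ∎

## Appendix C. Proofs of Results in Section 3

A safe strategy is consistent, since $\Gamma>0$.

### C.1 Proof of Lemma 3.2

Take $E_T=\{\hat a_T=2,\ S_T\ge\delta T\}$ and any tie $\lambda=(p,\xi)$. Let $C=\sup_\theta\|h(p,\theta)\|_\infty<\infty$. For $\theta>0$, (1) yields
$$\mathbb P_{\lambda^\theta}(\hat a_T=2)\ge\mathbb P_\lambda(E_T)\exp\{T(\theta\delta-\Gamma(\lambda^\theta)-C)\}.$$
Safety gives $\limsup T^{-1}\log\mathbb P_\lambda(E_T)\le C-\theta\delta$, and $\theta$ is arbitrary.

The likelihood ratio between any two fixed problems is at most $e^{O(T)}$, so the conclusion transfers to $\nu$. The other event is handled with $\theta<0$. ∎

### C.2 Proof of Lemma 3.3

By (2), the hypothesis implies that for every tie $\tilde\lambda=(\tilde p,\xi)$ and every $\theta\ne0$,
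$$K_\lambda(1,d;\tilde\lambda)+\langle d,h(\tilde p,\theta)-\theta g(p)\rangle\ge0. \tag{5}$$
Take $\tilde\lambda=\lambda$ and let $\theta\to\pm\infty$. Since $h$ is bounded, $\langle d,g(p)\rangle=0$.

Choose $x$ with $d_x\ne0$. Form $\tilde p$ by adding $y$ to $p_{1,x}$ and subtracting $y$ from $p_{2,x}$. There are $y_0,C>0$ such that, for $|y|\le y_0$, the result is a tie with $K_\lambda(1,d;\tilde\lambda)\le Cy^2$.

Set $c=\min(y_0,|d_x|/(4C))$. Given $\theta$, choose $y$ with $|y|=c\omega$ and $y\,d_x\theta<0$. By (F3),
$$\langle d,h(\tilde p,\theta)\rangle\le\langle d,h(p,\theta)\rangle-|d_x|c\,\omega^2/2.$$
Now (5) gives $\langle d,h(p,\theta)\rangle\ge|d_x|c\,\omega^2/4$ for all $\theta$. ∎

### C.3 Proof of Theorem 3.1(ii)

Fix a tie $\lambda=(p,\xi)$. If $\bar d(\lambda)\neq0$, then safety, (4) and Lemma 3.3 put a positive multiple of $\bar d(\lambda)$ in $V(p)$. Thus $\langle\bar d(\lambda),g(p)\rangle=0$ in all cases.

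If $V(p)=\emptyset$, then $\bar d(\lambda)=0$, and (4) and (2) give $\mathcal E(\lambda^\theta)\le\Gamma(\lambda^\theta)$. ∎

### C.4 Proof of Theorem 3.1(i)

Fix a tie $\lambda=(p,\xi)$ and write $g=g(p)$. Suppose that $\mathcal E(\lambda^{\theta_*})>\Gamma(\lambda^{\theta_*})$ for some $\theta_*\ne0$. We must show that $V^+(p)$ and $V^-(p)$ are nonempty.

Exchanging the arm labels preserves $\Gamma$ and $g$, and replaces $h(p,\theta)$ by $-h(p,-\theta)$. It therefore suffices to treat $V^+(p)$.

**Step 1: a limiting path.** Call a sequence of events $E_T$ *free* if $\limsup T^{-1}\log\mathbb P_\lambda(E_T)=0$.

For $\eta>0$, consistency gives $\mathbb P_{\lambda^{-\eta}}(\hat a_T=2)\to1$. By (1), the log-likelihood ratio between $\lambda^{-\eta}$ and $\lambda$ is $O(\eta T)$ on every sample path. Letting $\eta\to0$ shows that $\{\hat a_T=2\}$ is free.

Let $\bar D^T$ be the linear interpolation of $t/T\mapsto D_t/T$. It lies in the set of 1-Lipschitz paths on $[0,1]$ starting at $0$, which is compact in the uniform norm. Hence there is a path $d(\cdot)$ such that $\{\hat a_T=2,\ \|\bar D^T-d\|_\infty\le\delta\}$ is free for every $\delta>0$. Otherwise, a finite cover by balls would show that $\mathbb P_\lambda(\hat a_T=2)$ decays exponentially.

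Intersect this event with the event that, for all $t\le T$, $a$ and $x$,
$$|N_x(t)-t\xi_x|\le\delta T,\qquad\Big|\sum_{i\le t}\mathbb 1\{A_i=a,X_i=x\}(W_i-p_{a,x})\Big|\le\delta T.$$
By the Azuma–Hoeffding inequality, these conditions fail with exponentially small $\mathbb P_\lambda$-probability. So the intersection $E_T(\delta)$ is free. In particular, it is nonempty for arbitrarily large $T$. Since increments of $D_{t,x}$ are bounded by those of $N_x(t)$, letting $\delta\to0$ gives
$$|d_x(\tau')-d_x(\tau)|\le\xi_x|\tau'-\tau|. \tag{6}$$

Put $\sigma(\tau)=\langle d(\tau),g\rangle$. Fix $\nu\in\Theta$ and $\tau\in[0,1]$, and let $k=\lfloor\tau T\rfloor$. For large $T$, on $E_T(\delta)$ we have
$$\Big|\frac{S_k}T-\sigma(\tau)\Big|\le C\delta,\qquad\Big|\frac1T\log\frac{d\mathbb P_\lambda}{d\mathbb P_\nu}\Big|_{\mathcal G_k}-K_\lambda(\tau,d(\tau);\nu)\Big|\le C\delta,$$
where $C$ depends only on $\lambda$ and $\nu$. These two inequalities define a free sequence of $\mathcal G_k$-measurable events. Changing measure on them and letting $\delta\to0$ gives, for every $\gamma>0$,
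$$\limsup_{T}\frac1T\log\mathbb P_\nu\big(|S_k/T-\sigma(\tau)|\le\gamma\big)\ge-K_\lambda(\tau,d(\tau);\nu). \tag{7}$$
Also, $\hat a_T=2$ on $E_T(\delta)$, so Lemma 3.2 forces $\sigma(1)\le0$.

**Step 2: completing the path to an error.** Let $\iota$ be the sign of $\Delta(\nu)$. Suppose that numbers $r$ and $H$ satisfy $\iota\sigma(\tau)+r<0$ and
$$\mathbb P_\nu\big(\iota(S_T-S_k)\le rT\mid\mathcal G_k\big)\ge e^{-TH-o(T)}$$
uniformly over histories. Combining this with (7) gives, for small $\gamma>0$,
$$\limsup_T \frac1T\log\mathbb P_\nu(\iota S_T\le-\gamma T)\ge-K_\lambda(\tau,d(\tau);\nu)-H.$$
By Lemma 3.2, the strategy errs on this event, except with superexponentially small probability. Therefore
$$\mathcal E(\nu)\le K_\lambda(\tau,d(\tau);\nu)+H. \tag{8}$$

**Step 3: the case $\sigma(1)=0$.** Let $\bar g=\sum_x\xi_x|g_x|<1/2$. By (6), $|\sigma(\tau)|\le(1-\tau)\bar g$.

For $\tau<1$, consider the event that all votes after round $k$ go to the worse arm of $\nu=(q,\zeta)$. It shows that (8) applies with $r=-(1-\tau)/2$ and
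$$H=-(1-\tau)\log\min_{a,x}\min(q_{a,x},1-q_{a,x}).$$
Letting $\tau\to1$ gives
$$\Gamma(\nu)\le\mathcal E(\nu)\le K_\lambda(1,d(1);\nu)\qquad\text{for all }\nu\in\Theta.$$
The strict gain at $\lambda^{\theta_*}$ and (2) imply $d(1)\ne0$. Lemma 3.3 now gives $V(p)\neq\emptyset$, and so $V^+(p)\ne\emptyset$.

**Step 4: the case $\sigma(1)<0$.** Here $\bar g>0$. Let $p_x^+=\max_ap_{a,x}$ and $d^+_x=\xi_x\operatorname{sign}(g_x)$. Define
$$z(\tau)=d(\tau)+(1-\tau)d^+,\qquad f(\tau)=\langle z(\tau),g\rangle=\sigma(\tau)+(1-\tau)\bar g.$$
By (6), each $g_xz_x(\tau)$ is nonincreasing in $\tau$. Since $f(0)>0>f(1)$, there are $\tau_0<\tau_1<1$ with $f(\tau_0)=0>f(\tau_1)$.

Choose $\eta_0>0$ smaller than both $-f(\tau_1)$ and $\min_x(1-p^+_x)$. For each $\eta\in(0,\eta_0]$, the intermediate value theorem gives $\tau\in[\tau_0,\tau_1]$ with
$$f(\tau)+(1-\tau)\eta=0. \tag{9}$$

Let $\theta>0$ and $\nu=\lambda^\theta=(q,\zeta)$. Put $q_x^+=(p_x^+)^\theta$ and $\bar q=\sum_x\zeta_xq_x^+$. Under $\nu$, each vote goes to arm 1 with conditional probability at most $\bar q$. Given $\mathcal G_k$, the number of remaining votes for arm 1 is thus stochastically dominated by a $\mathrm{Binomial}(T-k,\bar q)$ variable.

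Set $y=\frac12+\bar g+\eta=\sum_x\xi_x(p_x^++\eta)$. For $0<y'<y$, the standard binomial lower bound and (9) show that (8) applies with
$$r=(1-\tau)(y'-\tfrac12),\qquad H=(1-\tau)\,\mathrm{kl}(y',\bar q).$$
Let $y'\uparrow y$ and use (2) and safety. With $h=h(p,\theta)$, we get
$$\Gamma(\nu)\le\tau\Gamma(\nu)+\langle d(\tau),h\rangle-\theta\sigma(\tau)+(1-\tau)\,\mathrm{kl}(y,\bar q). \tag{10}$$

By data processing and (F4),
$$\mathrm{kl}(y,\bar q)\le\mathrm{KL}(\xi,\zeta)+\sum_x\xi_x\mathrm{kl}(p_x^++\eta,q_x^+)\le\Gamma(\nu)+\langle d^+,h\rangle-\theta(\bar g+\eta)+C\eta^2.$$
Here $C\eta^2$ bounds $\sum_x\xi_x\mathrm{kl}(p_x^++\eta,p_x^+)$, so $C$ does not depend on $\theta$ or $\eta$. Substitute this into (10). The terms linear in $\theta$ cancel by (9), leaving
$$\langle z(\tau),h\rangle\ge-(1-\tau)C\eta^2.$$

On the other hand, (F3) and the monotonicity of $g_xz_x$ give
$$\langle z(\tau_0)-z(\tau),h\rangle\ge\frac\omega2\big(f(\tau_0)-f(\tau)\big)=\frac\omega2(1-\tau)\eta.$$
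Add the last two inequalities and take $\eta=c\omega$, where $c=\min(\eta_0,1/(4C))$. This yields
$$\langle z(\tau_0),h(p,\theta)\rangle\ge(1-\tau_1)\,c\,\omega^2/4\qquad\text{for all }\theta>0.$$
Since $\langle z(\tau_0),g\rangle=0$, a positive multiple of $z(\tau_0)$ lies in $V^+(p)$. ∎

## Appendix D. Proofs of Results in Section 4

### D.1 Proof of Lemma 4.1

Let $p_n\to p$. By continuity of the constraints, any limit of points of $V(p_n)$ belongs to $V(p)$.

Conversely, let $u\in V(p)$. Then $g(p)\ne0$ by (F3), so the projection $u_n$ of $u$ onto $g(p_n)^\perp$ tends to $u$. Put
$$f_n(\theta)=\langle u_n,h(p_n,\theta)\rangle-\langle u,h(p,\theta)\rangle.$$
We have $f_n(0)=f_n'(0)=0$, and $f_n''\to0$ uniformly on $[-1,1]$. By (F2), $f_n\to0$ uniformly on $\mathbb R$. Hence $|f_n|\le\delta_n\omega^2$ with $\delta_n\to0$. For large $n$, the point $u_n/(1-\delta_n)$ lies in $V(p_n)$, and it tends to $u$.

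This proves openness and $\limsup\|v(p_n)\|_2\le\|v(p)\|_2$. Uniqueness of the least-norm element then gives $v(p_n)\to v(p)$.

If $V(p)=\emptyset$, the vectors $v(p_n)$, where defined, have no bounded subsequence. Thus $w(p_n)\to0$.

Finally, the unique minimizer of the strictly convex function $\Lambda_\nu$ is continuous in $\nu$. So is the tie of $\nu$, and hence $\Theta^\star$ is open. ∎

### D.2 Proof of Proposition 4.2

Suppose that $g_1g_2\ne0$. Let $F_x$ be the distribution function of the uniform law between $p_{1,x}$ and $p_{2,x}$, and let $u=(1/g_1,-1/g_2,0,\dots,0)$. Then $\langle u,g\rangle=0$. By (F3) and integration by parts,
$$\langle u,h(p,\theta)\rangle=\int_0^1\big(F_1(y)-F_2(y)\big)\frac{s^2}{(1+ys)^2}\,dy. \tag{11}$$

**(a)** Label the two contexts 1 and 2. Tilting preserves the order of the endpoints, so the intervals of $p$ are also nondegenerate and non-nested. Then $F_1-F_2$ has one sign and is not identically zero. By (11) and (F3), a multiple of $u$ belongs to $V(p)$.

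If $\mu$ is uniform on the cube, the $2m$ endpoints are i.i.d. uniform. The intervals then induce a uniformly random perfect matching of the ordered endpoints. Exactly one of the $(2m-1)!!$ matchings is totally nested, and ties have volume zero.

**(b)** Let $2\theta$ be the common log odds ratio, so that $\operatorname{logit}q_{1,x}+\operatorname{logit}q_{2,x}=2\theta$ for all $x$. Then $\nu^{-\theta}$ has $p_{1,x}+p_{2,x}=1$ for all $x$, and it is the tie of $\nu$. By (F1), $h''(p,0)=0$. But Taylor expansion shows that every $v\in V^+(p)\cup V^-(p)$ satisfies
$$\langle v,h''(p,0)\rangle\ge2. \tag{12}$$
Hence both sets are empty.

**(c)** If $g_1g_2=0$, then (F3) shows that $\langle v,h\rangle\equiv0$ for every $v\perp g$. So $V^\pm(p)$ are empty.

Otherwise, both sets lie on the line spanned by $u$. Any $v^+\in V^+(p)$ and $v^-\in V^-(p)$ point in the same direction by (12), and the longer one belongs to $V(p)$. Thus $\Theta^\star=\Theta^\dagger$.

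Two uniform distribution functions cross at most once. So there is $c\in(0,1)$ such that $(c-y)(F_1(y)-F_2(y))$ has one sign. The derivative of $(1+cs)/(1+ys)$ in $s$ has the sign of $c-y$. Therefore
$$\Phi(s)=\int_0^1\big(F_1(y)-F_2(y)\big)\Big(\frac{1+cs}{1+ys}\Big)^2dy$$
is monotone on $(-1,\infty)$.

By (11), $\langle u,h\rangle=\Phi(s)\,s^2/(1+cs)^2$, and $s^2/(1+cs)^2$ lies between two positive multiples of $\omega^2$. Hence $V(p)\neq\emptyset$ exactly when the limits of $\langle u,h\rangle$ at $\theta=\pm\infty$ are nonzero and have the same sign. The limits of $h_x/g_x$ are $1/L(p_{1,x},p_{2,x})$ at $+\infty$ and $-1/L(1-p_{1,x},1-p_{2,x})$ at $-\infty$. This gives the stated inequality. ∎

## Appendix E. Proofs of Results in Section 5

### E.1 Proof of Lemma 5.1

We have $\|\hat d\|_\infty\le1$ and $\|D_n\|_\infty\le1$. Suppose that the imbalance is within $1$ of $(j-1)\hat d$ in each coordinate when cycle $j$ starts. It is then within $2$ of $j\hat d$.

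The first arrival of context $x$ brings coordinate $x$ within $1$ of its target, and further arrivals keep it there. All contexts appear in a completed cycle, so the claim passes to cycle $j+1$. In the unfinished cycle, each coordinate is within $1$ of $J\hat d_x$ or of $(J+1)\hat d_x$. ∎

### E.2 Proof of Lemma 5.2

The claim is immediate if $\epsilon=0$. Otherwise, let
$$v=v(\hat p),\qquad u=\|\operatorname{logit}p-\operatorname{logit}\hat p\|_\infty,\qquad \phi(u)=u-1+e^{-u}.$$
The function $r\mapsto\mathrm{kl}(y,y^r)$ vanishes with its first derivative at $0$. Its second derivative is $y^r(1-y^r)\ge y(1-y)e^{-|r|}$. Integrating twice gives $Q(p)\ge\kappa\phi(u)$.

For $0\le b<1$,
$$\sup_{u\ge0}\{bu-\phi(u)\}=b+(1-b)\log(1-b)\le b^2.$$
Take $b=2\epsilon\omega\|v\|_1/\kappa\le1/4$. By (F2) and $v\in V(\hat p)$,
$$\langle\hat d,h(p,\theta)\rangle\ge\epsilon\omega^2-\frac\kappa2bu\ge\epsilon\omega^2-\frac{2\epsilon^2\omega^2\|v\|_1^2}\kappa-\frac{Q(p)}2.$$
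The choice of $\epsilon$ ensures $2\epsilon\|v\|_1^2/\kappa\le1/2$, which proves the claim. ∎

### E.3 Proof of Theorem 5.3

**Safety.** Let $\nu=\lambda^\theta$ with $\lambda=(p,\xi)$, and write $h=h(p,\theta)$. Lemmas 5.1 and 5.2 and $J\le T$ give
$$-\langle D_T,h\rangle\le2\|h\|_1+\tfrac12TQ(p)-\tfrac12J\epsilon\omega^2.$$
Given the contexts, the first-batch counts are fixed and the vote totals are independent binomials. Under $\lambda$, a cell with $N\ge1$ draws satisfies
$$\mathbb E\,e^{N\mathrm{kl}(\hat p_{a,x},p_{a,x})}=\sum_{i=0}^N\binom Ni\Big(\frac iN\Big)^i\Big(1-\frac iN\Big)^{N-i}\le N+1.$$
Thus $\mathbb E_\lambda e^{TQ(p)}\le(T+1)^{2m}$. By (3) and the Cauchy–Schwarz inequality,
$$\mathbb P_\nu(\hat a_T\ne a^*(\nu))\le e^{2\|h\|_1}(T+1)^m\,e^{-T\Gamma(\nu)}\big(\mathbb E_\lambda e^{-J\epsilon\omega^2}\big)^{1/2}. \tag{13}$$
The last factor is at most $1$, so CTB is safe.

**Strict gain.** Suppose that $V(p)\ne\emptyset$. By Lemma 4.1, $v$ is defined and bounded near $p$. By Hoeffding's inequality, there is $c>0$ such that $\mathbb P_\lambda(\epsilon<c)$ decays exponentially in $T$.

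Split the second batch into blocks of $m$ rounds. Independently, each block contains all contexts with a fixed positive probability, and a cycle ends within each such block. After reducing $c$, the probability $\mathbb P_\lambda(J<cT)$ also decays exponentially. Therefore
$$\mathbb E_\lambda e^{-J\epsilon\omega^2}\le e^{-c^2\omega^2T}+\mathbb P_\lambda(\epsilon<c)+\mathbb P_\lambda(J<cT)$$
decays exponentially, and (13) gives $\mathcal E(\nu)>\Gamma(\nu)$.

**Regularity.** Under $\nu=(q,\zeta)$, the cycle lengths are i.i.d. with mean
$$\ell(\zeta)=\sum_{\emptyset\ne B\subseteq\mathcal X}\frac{(-1)^{|B|+1}}{\sum_{x\in B}\zeta_x}.$$
In probability, $\hat p\to q$, $\kappa\to\frac14\min_{a,x}\zeta_xq_{a,x}(1-q_{a,x})$ and $J/T\to1/(2\ell(\zeta))$. Lemmas 4.1 and 5.1 and bounded convergence give
$$\frac{\mathbb E_\nu[D_T]}T\longrightarrow\frac{\min_{a,x}\zeta_xq_{a,x}(1-q_{a,x})}{32\,\ell(\zeta)}\,w(q).$$
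The limit is continuous on $\Theta\cup\Theta_0$. ∎
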